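# Combined Disjunctions in ATMS's and a Resolution Lower Bound for Monotone Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

The label-update algorithm of Gunter, Ngair, Panangaden and Subramanian [GNPS90] for assumption-based truth maintenance systems (ATMS's) may combine several primitive disjunctions into one complex disjunction. We study how much this can save. Fix a plan for the combinations, and let $S$ count the assumptions and the environments in all disjunctions and labels that the plan produces. Hyper-resolution can derive the same final label in $S^{2+\log S}$ steps, and on some inputs it needs $S^{\Omega(\log S)}$. Unrestricted resolution needs at most $S^{O(\min(\kappa,\ \log S/\log\log S))}$ steps, where $\kappa$ bounds the number of assumptions in a disjunct. We construct inputs on which it needs $S^{\Omega(\kappa)}$, for $\kappa$ up to order $\sqrt{\log S/\log\log S}$. Given the right plan, the algorithm solves all of our hard inputs in polynomial time. These inputs assert that a monotone CNF is true while its equivalent DNF is false. Hence, unconditionally, resolution proofs of monotone duality can require $N^{\Omega(\sqrt{\log N/\log\log N})}$ steps on inputs of size $N$.

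## 1 Introduction

The starting point of this work is a remark near the end of [GNPS90]. That paper replaces de Kleer's hyper-resolution rules [dK86] by an operation $\Phi$ on labels, which accepts disjunctions of whole sets of assumptions. Its authors point out that one may therefore combine several disjunctions first and apply $\Phi$ only once, and they count this among the advantages of their algorithm. In their example, three applications become one.

Two questions follow. How large can the advantage over hyper-resolution be? And does it only reflect the restricted form of de Kleer's rules, or does it hold against resolution of every kind?

We answer the first question up to a constant in the exponent. Hyper-resolution can reproduce a computation of cost $S$ in $S^{O(\log S)}$ steps, and this bound is attained even when every disjunct has at most two assumptions.

For the second question, the size of the disjuncts matters. If they have at most $\kappa$ assumptions, then unrestricted resolution can reproduce the computation in $S^{2\kappa+1}$ steps. Our main result is that an exponent linear in $\kappa$ is necessary, for $\kappa$ up to order $\sqrt{\log S/\log\log S}$. So combining disjunctions can be superpolynomially faster than *every* resolution derivation. For disjuncts of unrestricted size we do not determine the exponent; we place it between the orders $\sqrt{\log S/\log\log S}$ and $\log S/\log\log S$. Throughout, the plan of combination is supplied to the algorithm, just as resolution is credited with its shortest derivation.

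The hard inputs are instances of *monotone duality*, the problem of deciding whether a monotone CNF and a monotone DNF are equivalent. Fredman and Khachiyan [FK96] solved it in time $N^{O(\log N/\log\log N)}$. Elbassioni, Gajjala and Ray [EGR26] recently reduced this to $N^{O(\sqrt{\log N/\log\log N})}$. Kobayashi, Kurita and Wasa [KKW26] had shown that no smaller order of exponent is possible under the Exponential Time Hypothesis. That hypothesis concerns running time and does not exclude short proofs.

The earlier unconditional bounds concern particular methods. Decision trees, and hence tree-like resolution, can need size $N^{\Omega(\log N)}$ [JRSW99, Elb26]. Multiplying out the clauses one at a time can take superpolynomial time in every order [Tak07]; see [BEM10] for upper bounds. Closest to our work, Elbassioni [Elb26] uses the construction of [KKW26] to prove $N^{\Omega(\sqrt{\log N/\log\log N})}$ bounds for that method and for Algorithm B of [FK96]. We obtain this bound for unrestricted resolution, where we know of no earlier superpolynomial bound for monotone duality. Moreover, we obtain it on inputs for which multiplication along a suitable tree takes polynomial time.

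Section 2 fixes the models of computation. Section 3 treats hyper-resolution. Section 4 gives the upper bounds for resolution, and Section 5 contains the main construction and its lower bound.

## 2 Mathematical Background

Here we restate the part of the extended ATMS that we need and collect some facts about resolution. Labels themselves can be exponentially large [Pro88], so we compare methods relative to the amount of data that the $\Phi$ algorithm produces. Logarithms are to base two.

### Labels and Plans.

Let $\mathcal A$ be a finite set of *assumptions*. Its subsets are *environments*. We identify an environment with the truth assignment that makes exactly its members true. For a family $T$ of environments, $\mathrm{Min}(T)$ is the set of its inclusion-minimal members. (This is $\mathcal{MAX}$ in the reversed order of [GNPS90].) The *meet* of two families is
$$T\wedge T'=\mathrm{Min}\{t\cup t' \mid t\in T,\ t'\in T'\}.$$

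A *primitive disjunction* is a non-empty set $E\subseteq\mathcal A$, read as the clause $\bigvee_{a\in E}a$. A *nogood* is an environment $s$, read as the clause $\bigvee_{a\in s}\neg a$.

A *transversal* of a family $H$ is an environment meeting every member of $H$, and $\mathrm{Tr}(H)$ is the set of minimal transversals. Combining the primitive disjunctions of $H$ gives the complex disjunction whose disjuncts are the members of $\mathrm{Tr}(H)$. It can be computed by meets, since $\mathrm{Tr}(H\cup H')=\mathrm{Tr}(H)\wedge\mathrm{Tr}(H')$.

By Theorem 36 of [GNPS90], a complex disjunction $T$ acts on a label $L$ as follows:
$$\Phi_T(L)=\mathrm{Min}\{p\mid \forall t\in T\ \exists s\in L,\ s\subseteq p\cup t\}=\bigwedge_{t\in T}\mathrm{Min}\{s\setminus t\mid s\in L\}.\tag{1}$$

**Definition:** An *input* $(H,L)$ consists of a non-empty set $H$ of primitive disjunctions and an anti-chain $L$ of nogoods. A *plan* is an ordered partition $H_1,\dots,H_r$ of $H$ together with, for each $i$, a binary tree whose leaves are the members of $H_i$. For a node $v$, let $T_v$ be the set of minimal transversals of the leaves below $v$. Put $L_0=L$ and $L_i=\Phi_{\mathrm{Tr}(H_i)}(L_{i-1})$. The *cost* of the plan is
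$$S=|\mathcal A|+\sum_v|T_v|+\sum_{i=0}^r|L_i|.$$
Its *disjuncts* are the members of the sets $T_v$. □

By Theorem 35 of [GNPS90], the *final label* $L_r$ consists of the minimal sets of assumptions that are inconsistent with $H$ and $L$. This is the label of $\perp$. Other ATMS nodes are updated by applying the same operators to a different initial family, so we discuss only $\perp$.

We call $(H,L)$ a *dual pair* if $H$ is an anti-chain and $L=\mathrm{Tr}(H)$. Such an input is inconsistent. On a dual pair, a plan with a single tree can be executed in time polynomial in its cost. Indeed, each meet takes time polynomial in the sizes of its operands, and every factor on the right of (1) is $\{\emptyset\}$.

### Resolution.

A *hyper-resolution step* takes $E\in H$ and nogoods $s_a$ with $s_a\cap E=\{a\}$, one for each $a\in E$. It derives the nogood $\bigcup_{a\in E}(s_a\setminus\{a\})$.

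A *resolution step* derives $D\vee D'$ from arbitrary clauses $D\vee a$ and $D'\vee\neg a$. In both systems, anything derived may be reused freely. A *refutation* derives the empty clause.

Let $\mathrm{res}(\Gamma)$ be the least number of steps in a resolution refutation of an unsatisfiable clause set $\Gamma$. For a partial assignment $\alpha$, the set $\Gamma|\alpha$ is obtained by deleting satisfied clauses and false literals. The following facts are standard.

**Lemma 1**

1. *If each clause of $\Gamma$ has a subclause in $\Gamma'$, then $\mathrm{res}(\Gamma')\le\mathrm{res}(\Gamma)$.*
2. *$\mathrm{res}(\Gamma|\alpha)\le\mathrm{res}(\Gamma)$.*
3. *In at most $\mathrm{res}(\Gamma|\alpha)$ steps, one can derive from $\Gamma$ a clause all of whose literals are false under $\alpha$.*

**Proof:** For 1, repeat the refutation with subclauses. If a premise has lost the resolved literal, use that premise in place of the resolvent. For 2, do the same with the restrictions of the clauses that $\alpha$ does not satisfy. For 3, restore the deleted literals throughout a refutation of $\Gamma|\alpha$. □

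We use one known lower bound. It is the width bound of Ben-Sasson and Wigderson [BW01] for random 3-CNF formulas, which builds on [CS88].

**Theorem 2** *There is $\delta>0$ such that, for all large $d$, there is an unsatisfiable CNF on $d$ variables with the following properties. It has at most $6d$ clauses, each on three distinct variables, and each of its resolution refutations contains a clause with at least $\delta d$ literals.* □

### Patterns.

Both of our constructions are indexed by the $2d$ literals of auxiliary variables $z_1,\dots,z_d$. These variables are not assumptions. We write $\bar\ell$ for the complement of a literal $\ell$.

**Definition:** A *partial pattern* is a set of literals with no complementary pair. A *pattern* is a partial pattern with $d$ literals. The *pattern tree* is the complete binary tree whose nodes at depth $i$ are the partial patterns consisting of one literal for each of $z_1,\dots,z_i$. □

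We regard a pattern as the set of *false* literals of an assignment. Thus a pattern falsifies a clause exactly when it contains the clause.

**Lemma 3** *Let $\sigma$ be a partial pattern. A set $Q$ of literals meets every pattern containing $\sigma$ if, and only if, $Q$ contains a literal of $\sigma$ or a complementary pair.*

**Proof:** Either condition is clearly sufficient. If both fail, then $\sigma$ can be completed by literals outside $Q$ to a pattern disjoint from $Q$. □

## 3 Hyper-resolution

Hyper-resolution is known to be weaker than unrestricted resolution [Goe92, BP07]. In this section we find how much weaker it can be than a plan.

### Simulating a plan.

At a given stage of a derivation, call an environment *covered* if it contains an input nogood or a nogood already derived.

**Lemma 4** *Let $v$ be a node with $n_v$ leaves below it in a plan of cost $S$. If $p\cup t$ is covered for every $t\in T_v$, then $p$ can be covered in at most $n_vS^{\log n_v}$ hyper-resolution steps.*

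**Proof:** We use induction on $v$, for all $p$ at once.

Suppose $v$ is a leaf $E$. For each $a\in E$ there is a nogood $s_a\subseteq p\cup\{a\}$. If some $s_a$ lies in $p$, we are done. Otherwise $p\cap E=\emptyset$ and $s_a\cap E=\{a\}$ for every $a\in E$, so one step derives a subset of $p$.

Now let $v$ have children $u$ and $w$, with $n_w\le n_v/2$. For $t\in T_u$ and $t'\in T_w$, the set $t\cup t'$ contains a member of $T_v$, so $p\cup t\cup t'$ is covered. Apply the hypothesis at $w$ to cover $p\cup t$ for each $t\in T_u$. Then apply it at $u$ to cover $p$. The number of steps is at most
$$S\cdot n_wS^{\log n_v-1}+n_uS^{\log n_v}=n_vS^{\log n_v}.\qquad\square$$

**Theorem 5** *If an input has a plan of cost $S$, then hyper-resolution can derive its entire final label in at most $S^{2+\log S}$ steps.*

**Proof:** Suppose the members of $L_{i-1}$ are covered. By (1), Lemma 4 applies at the root of the $i$-th tree to each $p\in L_i$. Since $|H|\le S$, each application takes at most $S^{1+\log S}$ steps, and there are at most $S$ applications in all. At the end, every member of $L_r$ contains an input or derived nogood. By soundness and minimality, it equals that nogood. □

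### A matching example.

The next input is a simple one: its nogoods are the edges of a disjoint union of complete bipartite graphs.

**Theorem 6** *For every $d\ge6$ there is a dual pair with $|H|=2^d$ that has a single-tree plan of cost $S\le2^{4d}$, with at most two assumptions in each disjunct, and whose hyper-resolution refutations all have at least $2^{d^2}\ge S^{(\log S)/16}$ steps.*

**Proof:** Give each literal $\ell$ its own *block* $W_\ell$ of $m=2^d$ assumptions. Let $H$ consist of the sets $E_\rho=\bigcup_{\ell\in\rho}W_\ell$, one for each pattern $\rho$. Combine them along the pattern tree.

By Lemma 3, a minimal transversal at the node $\sigma$ is either one assumption from a block of $\sigma$, or a pair from complementary blocks. In particular, $L=\mathrm{Tr}(H)$ consists of the $dm^2$ such pairs. The cost is at most
$$2dm+2^{d+1}\cdot2dm^2+dm^2+1\le 8d\,2^{3d}\le2^{4d}.$$

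Now take a refutation, with the input nogoods listed first. A *selection* $u$ consists of one assumption $u_\ell$ from each of the $2d$ blocks. Given $u$, let $p$ be the first nogood that is contained in $u$ and does not meet two complementary blocks. It exists because $\emptyset$ qualifies, and it is not an input nogood. So $p$ is derived from some $E_\rho$ and earlier nogoods $s_a$.

Let $\ell\in\rho$ and $a=u_\ell$. Then $s_a\subseteq p\cup\{a\}\subseteq u$, so $s_a$ meets two complementary blocks by the choice of $p$. This forces $u_{\bar\ell}\in p$. Hence $p$ meets $d$ blocks.

Thus every selection contains a derived nogood that meets $d$ blocks. A fixed nogood of this kind lies in at most a fraction $m^{-d}$ of the selections. So at least $m^d=2^{d^2}$ nogoods are derived. □

## 4 Upper Bounds for Resolution

For unrestricted resolution, simulating a plan reduces to refuting dual pairs. We do this by expressing the decompositions of Fredman and Khachiyan [FK96] as resolution derivations. The second bound in Lemma 8 follows their analysis, with cruder constants.

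### Refuting dual pairs.

For a monotone Boolean function $f$, let $H(f)$ and $T(f)$ be its prime clauses and prime terms. Then $T(f)=\mathrm{Tr}(H(f))$. Let $\Gamma(f)$ consist of the clauses $H(f)$ and the nogoods $T(f)$, and put $\lambda(f)=\mathrm{res}(\Gamma(f))+1$. If $f$ is constant, then $\Gamma(f)$ contains the empty clause and $\lambda(f)=1$.

The prime clauses and terms of a restriction $f|\alpha$ are restrictions of those of $f$. Hence their numbers and sizes do not grow, and $\Gamma(f|\alpha)\subseteq\Gamma(f)|\alpha$.

Fix an assumption $a$, and write $f_0,f_1$ for the restrictions by $a=0$ and $a=1$. We need two more kinds of restriction.

- For $t\in T(f)$ containing $a$, let $\alpha_t$ make $a$ false and the rest of $t$ true. Every clause meets $t$, so only clauses containing $a$ survive.
- For $E\in H(f)$ containing $a$, let $\beta_E$ make $a$ true and the rest of $E$ false. Only terms containing $a$ survive, and each loses $a$.

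**Lemma 7**

1. $\lambda(f)\le\lambda(f_0)+\lambda(f_1)$.
2. $\lambda(f)\le\lambda(f_1)+\sum_{t\ni a}\lambda(f|\alpha_t)$.
3. $\lambda(f)\le\lambda(f_0)+\sum_{E\ni a}\lambda(f|\beta_E)$.

**Proof:** 1. Use Lemma 1 to derive subclauses of $a$ and of $\neg a$, and resolve them if neither is empty.

2\. For each $t\ni a$, derive a clause falsified by $\alpha_t$ in at most $\lambda(f|\alpha_t)-1$ steps. If it contains $a$, resolve it with the nogood $t$. The result is a nogood contained in $t\setminus\{a\}$. We now have a subclause of every clause of $\Gamma(f_1)$, and Lemma 1 finishes the refutation.

3\. Exchange the roles of clauses and terms in 2. □

**Lemma 8** *Let $f$ be a monotone function of $n$ variables.*

1. *If $|H(f)|\le h$ and every prime term has at most $\kappa$ members, then $\lambda(f)\le(1+nh)^\kappa$.*
2. *If $|H(f)|\,|T(f)|\le V$ and $V\ge16$, then $\lambda(f)\le2V^{c}$, where $c=4\log V/\log\log V$.*

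**Proof:** 1. If $n=0$ or $\kappa=0$, then $f$ is constant. Otherwise Lemma 7(3) and induction on $n$ give
$$\lambda(f)\le(1+(n-1)h)^\kappa+h(1+(n-1)h)^{\kappa-1}\le(1+nh)^\kappa.$$

2\. Put $\varepsilon=(\log V)^{-1/2}\le1/2$. Then $\varepsilon^c=V^{-2}$. Also $c\ge1/\varepsilon$, so $(1-\varepsilon)^c\le1/2$. We prove $\lambda(f)\le2\max(v,1)^c$ by induction on the *volume* $v=|H(f)|\,|T(f)|\le V$.

If $v\le1$, then $f$ is a constant or a single variable, and $\lambda(f)\le2$. Otherwise choose an $a$ on which $f$ depends.

Suppose $a$ occurs in more than a fraction $\varepsilon$ of the clauses and also of the terms. Then $f_0$ and $f_1$ have volume at most $(1-\varepsilon)v$, a number which is at least 1. Lemma 7(1) gives $\lambda(f)\le4(1-\varepsilon)^cv^c\le2v^c$.

Suppose $a$ occurs in at most a fraction $\varepsilon$ of the clauses. Then $\varepsilon v\ge1$, each $f|\alpha_t$ has volume at most $\varepsilon v$, and $f_1$ has volume at most $v-1$. Lemma 7(2) gives
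$$\lambda(f)\le2(v-1)^c+2v(\varepsilon v)^c\le2(v-1)v^{c-1}+2v^{c-1}=2v^c.$$
The remaining case is symmetric, using Lemma 7(3). □

### Simulating a plan.

**Theorem 9** *Suppose an input has a plan of cost $S$ whose disjuncts have at most $\kappa$ assumptions. Then resolution can derive its entire final label in at most $S^{2\kappa+1}$ steps, and also in $S^{O(\log S/\log\log S)}$ steps.*

**Proof:** As in Theorem 5, we cover the members of $L_1,\dots,L_r$ in turn. Let $p\in L_i$, let $\Gamma$ be the clauses available so far, and let $f$ be the conjunction of $H_i$. Let $\alpha$ make the members of $p$ true.

Since $p\cup t$ is covered for all $t\in T(f)$, every clause of $\Gamma(f)|\alpha$ has a subclause in $\Gamma|\alpha$. The three parts of Lemma 1 now yield a nogood contained in $p$ in fewer than $\lambda(f)$ steps. There are at most $S$ environments to cover, and $1+|\mathcal A|\,|H|\le S^2$. Apply Lemma 8, with $V=\max(S^2,16)$ for the second bound. □

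In particular, resolution refutes the inputs of Theorem 6 in $S^5$ steps. A superpolynomial separation from resolution requires disjuncts of unbounded size.

## 5 A Lower Bound for Resolution

In Theorem 6, a block can be occupied in many ways but empty in only one, and a clause with positive literals can record that it is empty. We now represent a true literal by *two* assumptions in its block and a false literal by *one*. Both values then have many representatives. The difficulty is to keep both the input and the intermediate disjunctions small.

For this we adapt the polynomial padding of Kobayashi, Kurita and Wasa [KKW26], following the account in [Elb26, Section 4.1]. They label the elements of each block by polynomials of low degree, and they bound the size of minimal transversals by using the fact that two such polynomials seldom agree. Their padding of a clause extends over all blocks. Ours extends only over the blocks of a pattern that falsifies the clause. This keeps the minimal transversals small at every node of the pattern tree.

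### The construction.

Let $k\ge2$ be even, and let $d\ge k^2$ be large enough for Theorem 2. Choose a prime $q$ with $6d\le q\le12d$, and put $m=q^k$. Let $F$ be the formula of Theorem 2 on $z_1,\dots,z_d$. Index its distinct clauses as $C_x$, where $x$ ranges over a subset of the field $\mathbb F_q$.

For each literal $\ell$ there is a block of $m$ assumptions,
$$W_\ell=\{(\ell,P)\mid P\text{ a polynomial over }\mathbb F_q\text{ of degree less than }k\}.$$
For each index $x$, partition $W_\ell$ into *$x$-cells* as follows.

- If $\ell\in C_x$, the cells are the $m$ singletons.
- If $\ell\notin C_x$, the cells are the $q$ sets on which $P(x)$ is constant.

**Definition:** Let $\rho$ be a pattern containing $C_x$. The *group* $G(\rho,x)$ consists of the primitive disjunctions
$$\bigcup_{\ell\in\rho}(W_\ell\setminus B_\ell),\tag{2}$$
one for each choice of $x$-cells $B_\ell\subseteq W_\ell$ for $\ell\in\rho$. Let $H$ be the union of all groups, and let $L=\mathrm{Tr}(H)$. □

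The groups are disjoint and $H$ is an anti-chain. To see this, suppose the disjunction given by $\rho,x,(B_\ell)$ is contained in the one given by $\rho',x',(B'_\ell)$. Each meets exactly the blocks of its pattern, so $\rho=\rho'$ and $B'_\ell\subseteq B_\ell$ for all $\ell\in\rho$. Since $k\ge2$, the cell $B_\ell$ is a singleton exactly when $\ell\in C_x$. Hence $C_x\subseteq C_{x'}$, so $x=x'$ and the cells agree.

An environment *doubles* $\ell$ if it contains at least two members of $W_\ell$. It *splits $\ell$ at $x$* if it meets at least two $x$-cells of $W_\ell$. We use two properties.

**P1.** An environment $p$ is a transversal of $G(\rho,x)$ if, and only if, it splits some $\ell\in\rho$ at $x$. Indeed, $p$ misses (2) exactly when $p\cap W_\ell\subseteq B_\ell$ for all $\ell\in\rho$.

**P2.** Any two distinct members of $W_\ell$ split $\ell$ at all but at most $k-1$ indices. Indeed, their polynomials agree in at most $k-1$ points.

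### A cheap plan.

The plan is a single tree with three layers.

1. The top layer is the pattern tree.
2. Below a pattern $\rho$, put any binary tree whose leaves are the groups $G(\rho,x)$ with $C_x\subseteq\rho$. There is at least one such group because $F$ is unsatisfiable.
3. Within a group, call a subfamily a *product* if it is obtained by letting each $B_\ell$ range independently over a non-empty set $\mathcal C_\ell$ of cells. The group itself is a product. Divide each product with more than one member into two, by dividing one of the sets $\mathcal C_\ell$, until single disjunctions remain.

**Lemma 10** *Every disjunct of this plan has at most $8k$ assumptions. Every member of $L$ doubles two complementary literals.*

**Proof:** For each node, we show that any transversal $p$ of the disjunctions below it contains a transversal with at most $8k$ members.

*Bottom layer.* For some $\ell$, the set $p\cap W_\ell$ lies in no cell of $\mathcal C_\ell$, since otherwise $p$ misses a member of the product. So $p\cap W_\ell$ contains an assumption outside all these cells, or two assumptions in different cells. These one or two assumptions form a transversal.

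*Middle layer.* The node is a union of groups with the same $\rho$. By P1, $p$ doubles some $\ell\in\rho$. Keep two members of $p\cap W_\ell$. By P1 and P2, they form a transversal of all but at most $k-1$ of the groups. For each remaining group, P1 supplies two members of $p$ that suffice. We have kept at most $2k$ assumptions.

*Top layer.* Let the node be $\sigma$. Each pattern $\rho\supseteq\sigma$ has a group, so $p$ doubles a literal of every such pattern. By Lemma 3, $p$ doubles a literal of $\sigma$ or two complementary literals. For $\sigma=\emptyset$, this proves the second assertion.

Let $p_0\subseteq p$ consist of at most four assumptions witnessing this. By P2, outside a set of at most $2(k-1)$ exceptional indices, $p_0$ splits at $x$ each of the literals just chosen. For a non-exceptional $x$, it is therefore a transversal of every group $G(\rho,x)$ below $\sigma$.

Now let $x$ be an exceptional index that occurs below $\sigma$. Then $\sigma\cup C_x$ is a partial pattern. The groups with index $x$ below $\sigma$ correspond to *all* patterns containing $\sigma\cup C_x$. By P1 and Lemma 3, $p$ splits at $x$ either a literal of $\sigma\cup C_x$ or two complementary literals. So at most four members of $p$ form a transversal of all these groups at once. Adding them to $p_0$ for each exceptional $x$ gives at most $4+8(k-1)\le8k$ assumptions. □

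**Lemma 11** *The cost $S$ of the plan satisfies $q^d\le|H|\le S\le q^{17d}$.*

**Proof:** Each group has $q^{d-3}m^3\ge q^d$ members, and there are at most $2^dq$ groups. Since $3k\le2d$, we have $|H|\le q^{4d}$.

Next, $|\mathcal A|+1=2dm+1\le q^{k+1}$. By Lemma 10, each $T_v$, including $L$, has at most $q^{8k(k+1)}\le q^{12d}$ members. The tree has fewer than $2|H|$ nodes, and the final label is $\{\emptyset\}$. Hence
$$S\le q^{k+1}+2q^{16d}+q^{12d}\le q^{17d}.\qquad\square$$

### Projecting a refutation.

We will turn any refutation of $(H,L)$ into a refutation of $F$, by a random map under which a given clause is very unlikely to have a wide image. Eliminating wide clauses by a random restriction is a standard strategy [BP96]. Its use for formulas obtained by substitution is due to Alekhnovich and Razborov (see [BS09]). What we need in addition is that each literal of the image be as improbable as a power of $1/m$.

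Independently for each literal $\ell$, choose a uniformly random set $U_\ell\subseteq W_\ell$ of size $\sqrt m$, and then a uniformly random $a_\ell\in U_\ell$. The *single state* of $\ell$ is $\{a_\ell\}$. Its *double states* are the sets $\{a_\ell,b\}$ with $b\in U_\ell\setminus\{a_\ell\}$.

**Definition:** An environment $p$ *represents* a pattern $\rho$ if $p\cap W_\ell$ is the single state for each $\ell\in\rho$, and is a double state for each $\ell\notin\rho$. For a clause $D$ over $\mathcal A$, let $Z(D)$ be the set of patterns that have a representative falsifying $D$.

The clause $D$ *permits* a state of $\ell$ if that state falsifies all literals of $D$ on the block $W_\ell$. It *pins* $\ell$ if exactly one of the following holds: it permits the single state; it permits some double state. □

A pattern $\rho$ lies in $Z(D)$ exactly when, for each $\ell\in\rho$, the clause permits the single state of $\ell$ and some double state of $\bar\ell$. This is a separate condition on each variable $z_i$. So if $Z(D)\ne\emptyset$, there is a partial pattern $D^*$ with
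$$Z(D)=\{\rho\mid D^*\subseteq\rho\}.$$
We read $D^*$ as a clause over $z_1,\dots,z_d$.

Suppose $Z(D)\neq\emptyset$ and $D$ pins neither literal of $z_i$. Then $D$ permits both kinds of state in both blocks, so $z_i$ does not occur in $D^*$. Hence $D$ pins at least $|D^*|$ literals.

**Lemma 12** *For every outcome of the random choices, every resolution refutation of $(H,L)$ contains a clause that pins at least $\delta d$ literals.*

**Proof:** We go through the clauses $D$ of the refutation that have $Z(D)\ne\emptyset$. For each, we obtain a subclause of $D^*$ that is a clause of $F$, a clause obtained earlier, or a resolvent of two clauses obtained earlier.

*Nogoods.* No representative doubles two complementary literals. By Lemma 10, every input nogood $D$ therefore has $Z(D)=\emptyset$.

*Disjunctions.* Let $D\in G(\rho',x)$. For each $\ell\in C_x$, the disjunction $D$ contains all of $W_\ell$ but one member. So an environment falsifying $D$ doubles no literal of $C_x$. Every pattern in $Z(D)$ thus contains $C_x$, which means $C_x\subseteq D^*$.

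*Resolvents.* Let $D$ be derived from $D_1$ and $D_2$. By soundness, $Z(D)\subseteq Z(D_1)\cup Z(D_2)$. If $Z(D)\subseteq Z(D_i)$ for some $i$, then $D_i^*\subseteq D^*$ and we reuse the clause obtained for $D_i$.

Otherwise both $D_i^*$ are defined, and both sets $D_i^*\setminus D^*$ are non-empty. Take any $\ell_i\in D_i^*\setminus D^*$ for $i=1,2$. Unless $\ell_2=\bar\ell_1$, the set $D^*\cup\{\bar\ell_1,\bar\ell_2\}$ extends to a pattern. That pattern would lie in $Z(D)$ and in neither $Z(D_i)$, which is impossible. So the two differences are $\{\ell\}$ and $\{\bar\ell\}$ for a single literal $\ell$. One of the clauses obtained for $D_1$ and $D_2$, or else their resolvent, is then contained in $D^*$.

For the empty clause, $Z(D)$ contains all patterns and $D^*$ is empty. We have therefore built a resolution refutation of $F$ in which each clause lies in some $D^*$. By Theorem 2, some $D^*$ has at least $\delta d$ literals. □

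**Lemma 13** *A fixed clause $D$ pins at least $\delta d$ literals with probability at most $4^dm^{-\delta d/2}$.*

**Proof:** We show that each $\ell$ is pinned with probability at most $m^{-1/2}$.

Suppose $D$ contains $\neg b$ for some $b\in W_\ell$. Every permitted state contains $b$, so pinning requires $b\in U_\ell$. This has probability $m^{-1/2}$.

Suppose instead that $D$ has no negative literal on $W_\ell$. Let $Y$ be the set of members of $W_\ell$ that do not occur in $D$. The permitted states are those contained in $Y$, so $\ell$ is pinned exactly when $U_\ell\cap Y=\{a_\ell\}$. Given $U_\ell$, at most one of the $\sqrt m$ choices of $a_\ell$ has this property.

These events are independent for different $\ell$. A union bound over the at most $2^{2d}$ sets of $\lceil\delta d\rceil$ literals gives the result. □

### The separation.

**Theorem 14** *There are constants $\gamma>0$ and $d_0$ with the following property. For every even $k\ge2$ and every $d\ge\max(k^2,d_0)$, there is a dual pair $(H,L)$ such that:*

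1. *it has a single-tree plan whose disjuncts have at most $8k$ assumptions and whose cost satisfies $S\le|H|^{17}$ and $\log S=\Theta(d\log d)$;*
2. *every resolution refutation of it has at least $S^{\gamma k}$ steps.*

**Proof:** Part 1 follows from Lemmas 10 and 11.

For part 2, take a refutation with $R$ steps. Here $R\ge1$, and the refutation uses at most $3R$ clauses. Lemmas 12 and 13 give $3R\cdot4^dm^{-\delta d/2}\ge1$. Choose $d_0$ large enough for Theorem 2 and so that $(6d_0)^{\delta/2}\ge12$. Then $3\cdot4^d\le q^{\delta kd/4}$, and
$$R\ge\frac{q^{\delta kd/2}}{3\cdot4^d}\ge q^{\delta kd/4}\ge S^{\delta k/68}.\qquad\square$$

Given a bound $\kappa\ge16$ on the size of disjuncts, take $k=2\lfloor\kappa/16\rfloor\ge\kappa/16$. The theorem shows that the exponent $2\kappa+1$ in Theorem 9 is optimal up to a constant factor. This holds for each fixed $\kappa$ as $d$ grows. It also holds for $\kappa$ growing up to order $\sqrt d=\Theta(\sqrt{\log S/\log\log S})$. The end of this range gives the following.

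**Corollary 15** *There are dual pairs of arbitrarily large size $N=|\mathcal A|+|H|+|L|$ whose resolution refutations all have $N^{\Omega(\sqrt{\log N/\log\log N})}$ steps. Given a suitable plan, the algorithm of [GNPS90] finds them inconsistent in time polynomial in $N$, with one application of $\Phi$.*

**Proof:** Take $d=k^2$ and let $k$ grow. Then $N\le S\le N^{17}$ and $\log N=\Theta(k^2\log k)$, so $k=\Theta(\sqrt{\log N/\log\log N})$. The running time was noted in Section 2. □

The lower bound applies to every method whose runs translate, with polynomial overhead, into resolution refutations of the input. This includes clause-learning search. It also includes every recursion tree built from the three decompositions of Lemma 7, however the decomposition and the variable are chosen at each call.

## 6 Conclusions

We have measured the advantage that the $\Phi$ algorithm can obtain by combining disjunctions. Against hyper-resolution, the worst case is $S^{\Theta(\log S)}$ steps for a plan of cost $S$. Against unrestricted resolution, it is $S^{\Theta(\kappa)}$ for disjuncts of size at most $\kappa$, as long as $\kappa=O(\sqrt{\log S/\log\log S})$. In both comparisons the advantage can be superpolynomial, and it is never more than quasi-polynomial.

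For larger disjuncts, a gap remains between Theorem 9 and Corollary 15. Our lower bound already matches the running time of the duality algorithm of [EGR26], up to a constant in the exponent. A lower bound of higher order on dual pairs would therefore show that resolution cannot polynomially simulate that algorithm. We have also not addressed how to find a cheap plan when one exists.
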